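# Cubic Memory Bounds for Universal Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Cover's Universal algorithm earns the average wealth of all constant rebalanced portfolios on $n$ stocks. Kalai and Vempala showed how to earn nearly as much in polynomial time, by a random walk that consults every past price. We ask how much of the past has to be remembered. We prove that, once the number of days is a large constant times $n^2$, a deterministic algorithm needs $\Omega(n^3)$ bits to guarantee any constant fraction of Universal's wealth. This holds even if no price moves by more than 50% in a day. A randomized algorithm with failure probability $\delta\le1/8$ needs $\Omega(n^2\min\{n,\log(1/\delta)\})$ bits. The cubic bound is tight up to logarithmic factors: if running time is not restricted, $\tilde O(n^3/\epsilon)$ bits carried from day to day suffice to earn, deterministically, $1-\epsilon$ times Universal's wealth on every market.

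## 1. Introduction

A constant rebalanced portfolio (CRP) trades daily so as to hold a fixed fraction of its money in each of $n$ stocks. Cover's UNIVERSAL algorithm [3] spreads its money over all CRPs, and after $T$ days it has at least $(T+1)^{-(n-1)}$ times the wealth of the best one [4]. Kalai and Vempala [9] gave an implementation that earns $1-\epsilon$ times as much as UNIVERSAL with probability $1-\delta$, in time polynomial in $n$, $T$, $1/\epsilon$ and $\log(1/\delta)$. Their random walk tests each candidate portfolio on all earlier days, so it stores the whole market.

One might hope to store only the first and second moments of the returns. To see what these miss, split the stocks into two groups. Over three days, let prices in the first group be multiplied by $\frac32,\frac34,\frac34$, and those in the second by $\frac12,\frac54,\frac54$. Swapping the groups changes neither moment. Yet the first group returns $27/32$ on the dollar and the second only $25/32$. We will hide about $n^2$ such splits in one market, each taking $n$ bits to describe.

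Our main result is a lower bound. Let $T\ge Cn^2$, $1\le R\le cn/\ln n$ and $\delta\le1/8$, where $c$ and $C$ are absolute constants. Suppose that on each market with price relatives in $[\frac12,\frac32]$, an algorithm earns at least $e^{-R}$ times as much as UNIVERSAL with probability $1-\delta$. Then

$$\text{bits of memory}\ \ge\ \frac{c\,n^2\min\{n,\ln(1/\delta)\}}{R}.$$

If the algorithm uses its coins only to choose portfolios, and not to decide what to remember, the bound is $cn^3/R$ for every $\delta\le 1/8$. The sampler of [9] is of this kind. For $T=\Theta(n^2)$, then, its record of $nT$ price relatives cannot be replaced by any deterministic summary of $o(nT)$ bits, whatever is done with the summary. No complexity assumption is involved.

We also show that the exponent 3 is correct. With $O(n^3\epsilon^{-1}\log^5(nT/\epsilon))$ bits, a deterministic algorithm earns $1-\epsilon$ times as much as UNIVERSAL on every market. We do not bound its running time.

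Earlier algorithms with small memory aim at a weaker goal, namely low regret, which is the logarithm of the ratio between the best CRP's wealth and their own. For price relatives in a fixed positive range, Online Newton Step has regret $O(n\log T)$ and stores $O(n^2)$ numbers [6, 7]. For arbitrary markets, BISONS [16] has regret $O(n^2\log^2T)$ with memory polynomial in $n$. Jouanne, Santoni and Scullin [8] recently obtained regret $O(n\log(nT))$ with $O(n^3)$ numbers. All these guarantees permit a loss against UNIVERSAL that is exponential in $n$. Our bound shows that a deterministic algorithm with $\tilde O(n^2)$ bits must sometimes lose a factor $e^{\tilde\Omega(n)}$.

Memory lower bounds are known for the experts problem [13, 11], where linear memory is enough. We know of no earlier superquadratic bound for portfolios.

## 2. Notation and Definitions

A market is a sequence $x_1,\dots,x_T\in\mathbb R_{\ge0}^n$ of price relative vectors. Portfolios are points of the simplex $\Delta=\{b\ge0:\sum_jb_j=1\}$, and $\mu$ is the uniform distribution on $\Delta$. The performance of a strategy is the factor by which its wealth grows. On a sequence of days $h$, the CRP $b$ has performance

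$$P_h(b)=\prod_{x\in h}b\cdot x .$$

We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. Distances in $\{\pm1\}^n$ are Hamming distances.

## 3. Universal portfolios and memory

**Definition 1 (UNIVERSAL).** After the days $h$, UNIVERSAL holds the mean of the distribution proportional to $P_h(b)\,d\mu(b)$.

Its daily gains telescope, so its performance is $U(h)=\int P_h\,d\mu$.

We charge an algorithm only for what it carries overnight. It may depend on $n$, $T$ and the accuracy parameters. Computation within a day is free, and so is rereading its coins.

**Definition 2 (Bounded memory).** An algorithm with $S$ bits has a random string $\omega$ and states $s_0,s_1,\ldots\in\{0,1\}^S$, with $s_0$ fixed. Its portfolio on day $t$ is a function of $(t,\omega,s_{t-1})$, and $s_t$ is a function of $(t,\omega,s_{t-1},x_t)$. Its *updates are deterministic* if the latter function ignores $\omega$. Given $R$, it *fails* on a market if its final performance is less than $e^{-R}$ times that of UNIVERSAL.

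The requirement is one-sided. The algorithm need not approximate UNIVERSAL's portfolios, and it may do better than UNIVERSAL. So it is not enough to show that those portfolios take much memory to compute. We also need a market that offers the algorithm no other source of profit.

## 4. A lower bound

The idea is as follows. To be safe, an algorithm must keep extra money on every portfolio that is favored by some history consistent with its memory. If it remembers too little, there are too many such portfolios.

Throughout this section $n$ is large and $1\le R\le cn/\ln n$. The constants $\gamma\le 1/4$, $C_1$ and $c$ are fixed below. Put

$$m=3\lceil 10^6(R+9)/6\rceil,\qquad d=10^{-6}m,\qquad N=\lfloor\gamma n^2/m\rfloor,\qquad T_1=\lceil C_1n^2\rceil .$$

Thus $2d\ge R+9$, and $m=\Theta(R)=o(n)$.

**Definition 3 (The hard market).** The market consists of a *history* $h$, then a *probe* $y$, and then days equal to $\mathbf 1$.

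- The history has $N$ blocks of $m$ days. Block $i$ has a uniform vector $z_i\in\{\pm1\}^n$. Each of its days is $\mathbf 1+\xi z_i$, where $\xi$ is drawn afresh and equals $1/2$ with probability $1/3$ and $-1/4$ otherwise.
- The probe has $T_1$ days $\mathbf 1+\zeta_l/2$, where $\zeta_l\in\{\pm1\}^n$ is uniform.

All choices are independent, and $\Pr_0$ denotes their law.

Given the past, every day has mean $\mathbf 1$. So any strategy with fixed coins has expected performance 1 on the history, and also on the probe. In particular $P_h(b)$ and $P_y(b)$ are probability densities with respect to $\Pr_0$.

Let $Q$ be the law of $(b,h)$ when $b\sim\mu$ and $h$ has density $P_h(b)$. Define the law $J$ of $(b,y)$ in the same way. The marginal densities of $h$ and $y$ are $U(h)$ and $U(y)$.

Let $\varphi(u)=\ln(1+u)-u+u^2/2$. Summing over the days of the history, with $u=\xi z_i\cdot b$, we have

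$$\ln P_h(b)=G_h(b)+F_h(b),\qquad G_h=\sum(u-u^2/2),\qquad F_h=\sum\varphi(u).$$

Write $F_h=\sum_iX_i$, where $X_i$ is the contribution of block $i$. Call a block *rich* if at least a third of its $\xi$'s equal $1/2$. Finally, let

$$\Omega=\{b\in\Delta:\|b\|^2\le200/n\}.$$

Since $E_\mu\|b\|^2=2/(n+1)$, we have $\mu(\Omega)\ge0.99$.

**Lemma 1.** *There are absolute constants $C_2,\kappa_1>0$ such that, for all small enough $\gamma$ and all $b\in\Omega$:*

*(a) $E_0P_h(b)^2\le e^{C_2\gamma n}$.*

*(b) For each fixed set $I$ of blocks, $\Pr_0[\,|\sum_{i\in I}X_i(b)|>d\,]\le e^{-\kappa_1n}$.*

*(c) If block $i$ is rich and $z_i\cdot b\ge1/10$, then $X_i(b)\ge4d$.*

**Proof.** Let $v=z_i\cdot b\in[-1,1]$. Hoeffding's inequality gives $\Pr_0[|v|>s]\le2e^{-ns^2/400}$. So for an absolute constant $\lambda>0$,

$$E_0\big[|v|^ke^{\lambda nv^2}\big]=O(n^{-k/2}),\qquad k=2,4,6.$$

For (a), we use $E\xi^2=1/8$ and $m\le\lambda n$:

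$$E_0P_h(b)^2=\big(E_0(1+v^2/8)^m\big)^N\le\big(1+mE_0[v^2e^{mv^2}]\big)^N\le e^{O(mN/n)}.$$

For (b), note that $\varphi'(u)=u^2/(1+u)$. Hence $|\varphi(u)|\le|u|^3$ and $|\varphi(u)-u^3/3|\le u^4$ when $|u|\le1/2$. Let $Y=\pm\lambda nX_i/m$. Then $|Y|\le\lambda n|v|^3\le\lambda nv^2$. Because $v$ is symmetric and independent of the $\xi$'s, $|E_0Y|\le\lambda nE_0v^4=O(1/n)$. Therefore

$$E_0e^Y\le1+E_0Y+E_0[Y^2e^{|Y|}]=1+O(1/n).$$

By Markov's inequality, each tail has probability at most $\exp(-10^{-6}\lambda n+O(\gamma n))$.

For (c), a rich block with $v\ge0$ has $X_i\ge m\psi(v)$, where $\psi(v)=\frac13\varphi(v/2)+\frac23\varphi(-v/4)$. On $[0,1]$,

$$\psi'(v)=\frac{v^2}{6}\left(\frac1{4+2v}-\frac1{16-4v}\right)\ge\frac{v^2}{72}.$$

So $\psi(v)\ge v^3/216$, which exceeds $4\cdot10^{-6}$ for $v\ge1/10$. □

The purpose of the probe is to point at half of the stocks. Let $\mathcal M\subset\{\pm1\}^n$ consist of the vectors with exactly $\lceil n/2\rceil$ positive entries. Let $\sigma\in\mathcal M$ maximize $\sigma\cdot\sum_l\zeta_l$, with ties broken uniformly at random. We include $\sigma$ in the law $J$. Given $y$, it is independent of $b$.

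**Lemma 2.** *There are absolute constants $C_1,\kappa_2>0$ such that, under $J$, the vector $\sigma$ is uniform on $\mathcal M$, and for each $\tau\in\mathcal M$,*

$$J[\tau\cdot b<3/20\mid\sigma=\tau]\le e^{-\kappa_2n}.$$

**Proof.** The law $J$ is invariant under permuting the stocks. So $\sigma$ is uniform, and it suffices to bound $J[\sigma\cdot b<3/20]$.

Generate $b$ by normalizing $n$ independent exponential variables of mean 1. Each is at most $3/4$ with probability greater than $0.52$. Except with probability $e^{-\Omega(n)}$, at least half of them are at most $3/4$ and their total is at least $15n/16$. The lightest $\lfloor n/2\rfloor$ coordinates of $b$ then sum to at most $2/5$, so $\max_{\tau\in\mathcal M}\tau\cdot b\ge1/5$.

Given $b$, the $\zeta_l$ are independent, have mean $b/2$, and have density at most $3/2$ with respect to the uniform law. Each $\tau\cdot\zeta_l$ is therefore sub-Gaussian with parameter $O(\sqrt n)$. For $\hat b=(2/T_1)\sum_l\zeta_l$, the probability that $|\tau\cdot(\hat b-b)|>1/40$ is at most $2e^{-\Omega(T_1/n)}$. If $C_1$ is large, the probability that this happens for any $\tau$ is at most $e^{-n}$. Since $\sigma$ maximizes $\tau\cdot\hat b$, outside these events we have $\sigma\cdot b\ge1/5-2/40$. □

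We can now fix the remaining constants, in this order.

1. Let $\kappa=\min\{\kappa_1,\kappa_2,1\}$.
2. Choose $\beta>0$ so that $2\sqrt{200\beta}\le1/20$ and a Hamming ball of radius $\beta n$ has at most $e^{\kappa n/8}$ points.
3. Let $\alpha=\min\{\beta^2/6,\kappa/48\}$.
4. Choose $\gamma$ so that Lemma 1 holds and $C_2\gamma\le\alpha/4$.
5. Choose $c$ so that $N\ge160\beta^{-2}n\ln n$.

By Lemma 1(a) and the Cauchy–Schwarz inequality, rare events under $\Pr_0$ stay rare under $Q$. Precisely, if an event $\mathcal E$ has $\Pr_0$-probability at most $2e^{-\alpha n/2}$ for each fixed $b\in\Omega$, then

$$Q[\mathcal E\text{ or }b\notin\Omega]\le0.01+\sqrt{2e^{-\alpha n/4}}\le0.02.\tag{1}$$

Consider an algorithm with $S$ bits that fails on each of these markets with probability at most $\delta\le1/8$. Run $K=\lceil6n/\ln(1/\delta)\rceil$ independent copies, or one copy if $\delta=0$. From now on $\omega$ denotes all their coins. On any fixed market,

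$$\Pr_\omega[\text{at least half of the copies fail}]\le(4\delta)^{K/2}\le\delta^{K/6}\le e^{-n}.\tag{2}$$

For fixed $\omega$, the *label* of a history $h$ consists of the function $G_h$ and the states of the copies after $h$. The function $G_h$ is determined by $\sum4\xi z_i$ and $\sum16\xi^2z_iz_i^{\mathsf T}$, whose entries are integers of magnitude at most $n^2$. So there are at most $2^{KS}e^{5n^2\ln n}$ labels.

A label determines the following estimate of $U(h)$:

$$Z=\int_{\Omega'}e^{G_h}\,d\mu,\qquad\Omega'=\{b\in\Omega:G_h(b)\le\alpha n\}.$$

Call the label *proper* if $Z\ge e^{-\alpha n}$. Let $W_k(h)$ be the performance of copy $k$ on the history.

**Lemma 3.** *For every $\omega$, with $Q$-probability at least $0.9$, the label of $h$ is proper, $Z\ge e^{-d}U(h)/2$, and $W_k(h)\le100U(h)$ for at least three quarters of the copies.*

**Proof.** Fix $b\in\Omega$. By Lemma 1(b) and Markov's inequality, the $\Pr_0$-probability that $|F_h(b)|>d$ or $\ln P_h(b)>\alpha n/2$ is at most $2e^{-\alpha n/2}$. Since $d\le\alpha n/2$, inequality (1) gives

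$$Q[\,b\in\Omega',\ F_h(b)\le d\,]\ge0.98 .$$

With probability at least $0.96$ over $h$, this event has conditional probability at least $1/2$. In that case $U(h)/2\le e^dZ$.

Next, $Q[U(h)<0.01]\le0.01$. Outside both exceptional events, $Z\ge e^{-d}/200\ge e^{-\alpha n}$.

Finally, $Q[W_k>100U]\le E_0W_k/100=0.01$. So the probability that this happens for more than a quarter of the copies is at most $0.04$. □

We next identify probes on which the copies have staked little. Fix $\omega$ and a proper label. Let

$$f=e^{G_h}1_{\Omega'}/Z,\qquad\tilde U(y)=\int fP_y\,d\mu .$$

Then $f\le e^{2\alpha n}$, and $\tilde U$ is a probability density with respect to $\Pr_0$. Let $q_k(y)$ be the performance of copy $k$ on the probe. It is determined by the label and $\omega$, and $E_0q_k=1$.

Let $B$ be the set of probes such that $\tilde U(y)\ge U(y)/4$, and $q_k(y)\le8\tilde U(y)$ for at least three quarters of the copies. Under the density $\tilde U$, the first condition fails with probability at most $1/4$. Each inequality $q_k\le8\tilde U$ fails with probability at most $1/8$, so the second condition fails with probability at most $1/2$. As $\tilde U\le e^{2\alpha n}U$, it follows that $J[B]\ge e^{-2\alpha n}/4$. Define

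$$\Sigma=\{\tau\in\mathcal M:\ J[y\in B\mid\sigma=\tau]>e^{-3\alpha n}\}.$$

Since $\sigma$ is uniform and $|\mathcal M|\ge2^n/(n+1)$,

$$\frac{|\Sigma|}{2^n}\ge\frac{e^{-2\alpha n}/4-e^{-3\alpha n}}{n+1}\ge e^{-3\alpha n}.\tag{3}$$

The next lemma is the only one that uses the size of the memory. It resembles the lower bounds for distance-sensitive Bloom filters without false negatives [5].

**Lemma 4.** *Fix $\omega$, and suppose there are at most $e^{\beta^2nN/16}$ labels. Except with $\Pr_0$-probability $e^{-n}$, either the label of $h$ is not proper, or some rich block has $z_i$ within distance $\beta n$ of that label's set $\Sigma$.*

**Proof.** A binomial variable with integer mean has that mean as a median, so each block is rich with probability at least $1/2$. Thus at least $N/4$ blocks are rich, except with probability $e^{-N/8}$. Condition on such a choice of the $\xi$'s.

For a uniform $z$, the bounded differences inequality, applied to both tails of $\operatorname{dist}(z,\Sigma)$, gives

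$$\Pr[z\in\Sigma]\cdot\Pr[\operatorname{dist}(z,\Sigma)>\beta n]\le e^{-\beta^2n}.$$

For a fixed proper label, (3) bounds the second factor by $e^{-\beta^2n/2}$. So all rich blocks are far from $\Sigma$ with probability at most $e^{-\beta^2nN/8}$. Summing over labels, the total probability is at most $e^{-N/8}+e^{-\beta^2nN/16}\le e^{-n}$. □

On the other hand, a probe that points near a rich block almost always rewards UNIVERSAL. Given $h$ and $\omega$, call $y$ *spoiled* if at least half of the copies fail on the market $(h,y)$, or if

$$J[\,b\in\Omega,\ F_h(b)<3d\mid y\,]>e^{-3\alpha n}.$$

**Lemma 5.** *There is an $\omega$ for which the following holds except with $\Pr_0$-probability $e^{-\kappa n/2}$ over $h$. For every rich block $i$ and every $\tau\in\mathcal M$ within distance $\beta n$ of $z_i$,*

$$J[y\text{ is spoiled}\mid\sigma=\tau]\le e^{-3\alpha n}.$$

**Proof.** Fix $i$, the contents of a rich block $i$, and such a $\tau$. If $b\in\Omega$ and $\tau\cdot b\ge3/20$, then

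$$z_i\cdot b\ge3/20-2\sqrt{\beta n}\,\|b\|\ge1/10 .$$

So $X_i(b)\ge4d$ by Lemma 1(c). Apply Lemma 2, and apply Lemma 1(b) to the other blocks. Averaged over those blocks,

$$J[\,b\in\Omega,\ F_h(b)<3d\mid\sigma=\tau\,]\le2e^{-\kappa n}.$$

Recall that $b$ and $\sigma$ are independent given $y$. By Markov's inequality and (2), the average of $J[y\text{ is spoiled}\mid\sigma=\tau]$ over the other blocks and $\omega$ is at most

$$2e^{(3\alpha-\kappa)n}+e^{-n}\le3e^{(3\alpha-\kappa)n}.$$

It therefore exceeds $e^{-3\alpha n}$ with probability at most $3e^{(6\alpha-\kappa)n}$. A union bound over $i$ and $\tau$ gives $3Ne^{-3\kappa n/4}\le e^{-\kappa n/2}$. Some $\omega$ does at least as well as the average. □

Putting these lemmas together gives the lower bound.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $T\ge Cn^2$, $1\le R\le cn/\ln n$ and $0\le\delta\le1/8$. Suppose an algorithm with $S$ bits fails with probability at most $\delta$ on each $T$-day market with price relatives in $[\frac12,\frac32]$. Then*

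$$S\ge c\,n^2\min\{n,\ln(1/\delta)\}/R .$$

*If its updates are deterministic, then $S\ge cn^3/R$.*

**Proof.** Take $\omega$ from Lemma 5, and suppose there are at most $e^{\beta^2nN/16}$ labels. By (1), the conclusions of Lemmas 4 and 5 both hold with $Q$-probability at least $0.98$. So some history $h$ satisfies them together with that of Lemma 3.

Lemma 4 supplies a $\tau\in\Sigma$ near a rich block. Given $\sigma=\tau$, the set $B$ is more likely than the set of spoiled probes. Choose a probe $y\in B$ that is not spoiled. Then

$$\int_{F_h<3d}fP_y\,d\mu\le e^{2\alpha n}e^{-3\alpha n}U(y)\le4e^{-\alpha n}\tilde U(y)\le\tilde U(y)/2 .$$

So the performance of UNIVERSAL is

$$U(h,y)\ge Z\int fe^{F_h}P_y\,d\mu\ge\tfrac12Ze^{3d}\tilde U(y)\ge\tfrac14e^{2d}U(h)\tilde U(y).$$

At least half of the copies have both $W_k(h)\le100U(h)$ and $q_k(y)\le8\tilde U(y)$. Each of these has performance at most $3200e^{-2d}U(h,y)<e^{-R}U(h,y)$, and so fails. This makes $y$ spoiled, a contradiction.

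Hence $2^{KS}e^{5n^2\ln n}>e^{\beta^2nN/16}$. Our choice of $c$ gives $5n^2\ln n\le\beta^2nN/32$, so

$$KS\ge\beta^2nN/32=\Omega(n^3/R).$$

The first claim follows from $K\le7n/\min\{n,\ln(1/\delta)\}$, after decreasing $c$. With deterministic updates all copies have the same state. The factor $2^{KS}$ then becomes $2^S$, which gives the second claim. □

## 5. A matching algorithm

We now show that cubic memory is enough for arbitrary markets. The algorithm summarizes the performance of CRPs only on a shrinking region of the simplex. Its *main* account imitates UNIVERSAL on this region. A small *reserve* account is invested so that it beats every CRP if the region ever proves to be the wrong one.

Restarting when ahead of all CRPs is an idea from [10, 16]. We combine it with a split of the days by leverage, as in [8]. That paper replaces the days of low leverage by a quadratic. We need a much finer summary, which is built in the next section.

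Let $n,T\ge2$ and $0<\epsilon<1$, and put

$$\ell=\ln\frac{nT}\epsilon,\quad\theta=\frac1{\lceil8T/\epsilon\rceil},\quad\eta=\frac\theta n,\quad\nu=\frac\eta{2T},\quad\Gamma=n\ln\frac1\nu,\quad D=400\,\Gamma .$$

We may assume that no $x_t$ is zero, since otherwise UNIVERSAL ends with nothing.

The reserve starts with $\epsilon/4$ of the money and the main account with the rest. On day $t$ they compute portfolios $p_t$ and $q_t$, and invest in $\bar p_t$ and $\bar q_t$, where $\bar q=(1-\theta)q+\eta\mathbf 1$.

Each evening we write off at most a $\theta$ fraction of the main account, so that the ratio of the balances is its initial value times an integer power of $1-\theta$. This integer takes $O(\ell)$ bits. Investing all our wealth in proportion to the two balances earns at least their sum.

Round each entry of $x_t/(\bar p_t\cdot x_t)$ up to a positive multiple of $\eta$, and call the result $\mathbf 1+a_t$. Its entries lie in $[\eta,1/\eta]$. The entries before rounding sum to at least 1, so for every $q\in\Delta$,

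$$\frac{q\cdot x_t}{\bar p_t\cdot x_t}\le1+a_t\cdot q\le\frac1{1-\theta}\cdot\frac{\bar q\cdot x_t}{\bar p_t\cdot x_t}.\tag{4}$$

Time is divided into epochs, and we number the days from the start of the current one. For $\rho\in\{\frac12,1\}$, let

$$L_t^\rho(b)=\sum_{s\le t}\ln(1+\rho\,a_s\cdot b).$$

By (4), the performance of the CRP $b$ in this epoch is at most $e^{L^1_t(b)}$ times that of the reserve.

For a positive definite matrix $V$, write $V(b)=b^{\mathsf T}Vb$, and call $D\,a^{\mathsf T}V^{-1}a$ the *load* of $a$ under $V$. Let

$$V_0=I,\qquad V_t=V_{t-1}+w_ta_ta_t^{\mathsf T},\qquad E_t=\{b\in\Delta:V_t(b)\le D\}.$$

Here $w_t$ is the largest of $1,\frac12,\frac14,\dots$ whose product with the load of $a_t$ under $V_{t-1}$ is at most $1/4$. The regions $E_t$ shrink, starting from $E_0=\Delta$. By the Cauchy–Schwarz inequality,

$$w_t(a_t\cdot b)^2\le1/4\qquad\text{for }b\in E_{t-1}.\tag{5}$$

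Section 6 shows how to maintain $V_t$, and for each $\rho$ a function $\tilde L^\rho_t$ on $E_t$, such that $\tilde L_0^\rho=0$ and

$$\sum_{s\le t}\ \sup_{b\in E_s}\big|\tilde L^\rho_s(b)-\tilde L^\rho_{s-1}(b)-\ln(1+\rho\,a_s\cdot b)\big|\le\epsilon/8.\tag{6}$$

In particular $|\tilde L_t^\rho-L_t^\rho|\le\epsilon/8$ on $E_t$.

**Definition 4 (Summarized Universal).** After day $t$, the epoch continues if some $b\in\Delta$ has $V_t(b)\le D/2$ and $\tilde L^1_t(b)\ge-8\Gamma$. Otherwise it ends, and a new epoch begins with $t=0$. The portfolios $p_{t+1}$ and $q_{t+1}$ are the means of the densities on $E_t$ proportional to $\exp\tilde L_t^{1/2}$ and $\exp\tilde L_t^1$, respectively.

These means exist because $E_t$ contains a neighborhood of $b$ in $\Delta$.

**Lemma 6.** *If $b\in\Delta$ and $V_t(b)\le D/2$, then*

$$\int_{E_t}e^{L^\rho_t}\,d\mu\ge2e^{L_t^\rho(b)-\Gamma}\qquad\text{and}\qquad L_t^1(b)\le3\Gamma-V_t(b)/8 .$$

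**Proof.** The first inequality is the shrunken simplex argument of [2]. On $\Delta$ we have $V_t\le1+T/\eta^2\le\nu^{-2}$. On $(1-\nu)b+\nu\Delta$ we thus have $\sqrt{V_t}\le\sqrt{D/2}+1$, so this set lies in $E_t$. It has measure $\nu^{n-1}$, and on it $e^{L_t^\rho}\ge(1-\nu)^Te^{L_t^\rho(b)}$. Finally, $(1-\nu)^T\nu^{n-1}\ge2\nu^n=2e^{-\Gamma}$.

For the second inequality, consider $\int_{E_s}\exp\tilde L^\rho_s\,d\mu$. Apart from the error in (6), day $s$ multiplies it by at most $1+\rho\,a_s\cdot\bar b$, where $\bar b$ is the mean of the previous density. Using (6) once for these errors and once to pass from $\tilde L$ to $L$, we get

$$\int_{E_t}e^{L_t^1}d\mu\le e^{\epsilon/4}\prod_{s\le t}(1+a_s\cdot q_s),\qquad\int_{E_t}e^{L_t^{1/2}}d\mu\le e^{\epsilon/4}\prod_{s\le t}\Big(1+\frac{a_s\cdot p_s}2\Big).\tag{7}$$

By (4), the last expression is at most $e^{\epsilon/4}(1-\theta)^{-T}\le2$. The first part of the lemma now gives $L_t^{1/2}(b)\le\Gamma$. For $u>-1$,

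$$2\ln(1+u/2)-\ln(1+u)=\ln\Big(1+\frac{u^2}{4(1+u)}\Big)\ge\frac{\min\{u^2,1/4\}}8 .$$

Summing over days and using (5), we obtain $L^1_t(b)\le2\Gamma-(V_t(b)-1)/8$. □

**Theorem 2.** *On every market, Summarized Universal earns at least $1-\epsilon$ times as much as UNIVERSAL.*

**Proof.** Suppose that $t=0$ or that the epoch continues after day $t$. Then some $b_0$ has $V_t(b_0)\le D/2$ and $L_t^1(b_0)\ge-9\Gamma$. Lemma 6 gives $L_t^1\le-22\Gamma$ wherever $V_t=D/2$. By concavity along segments from $b_0$,

$$L_t^1(b)\le-22\Gamma\qquad\text{whenever }V_t(b)\ge D/2.\tag{8}$$

So Lemma 6 applies to a maximizer $b^*$ of $L_t^1$. It gives $L_t^1(b^*)\le3\Gamma$ and $V_t(b^*)\le96\Gamma$.

Suppose the epoch ends after the next day. By (5), $V_{t+1}(b^*)\le D/2$, and therefore $L^1_{t+1}(b^*)\le-8\Gamma+1$. One day changes $L^1$ by at most $\ln(1/\eta)$ at any point. Thus

$$\max_\Delta L^1_{t+1}\le-8\Gamma+1+2\ln(1/\eta)\le-7\Gamma .$$

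It follows that if any epoch ends, the performance of every CRP over the whole market is at most $e^{-7\Gamma+3\Gamma}\le\epsilon/4$ times that of the reserve. The reserve alone then has as much money as UNIVERSAL.

If no epoch ends, Lemma 6 and (8) give

$$\int_{E_T}e^{L_T^1}d\mu\ge e^{-10\Gamma},\qquad\int_{\Delta\setminus E_T}e^{L_T^1}d\mu\le e^{-22\Gamma}.$$

So $E_T$ carries at least a $1-\epsilon/8$ fraction of the integral over $\Delta$. By (4), that integral is at least the performance of UNIVERSAL divided by that of the reserve.

On day $t$, after the write-off, the main account grows by at least $(1-\theta)^2(1+a_t\cdot q_t)$ relative to the reserve. By (7), its final balance divided by UNIVERSAL's wealth is at least

$$(1-\epsilon/4)(1-\theta)^{2T}e^{-\epsilon/4}(1-\epsilon/8)\ge1-\epsilon.\qquad\square$$

## 6. The summary

It remains to achieve (6) with few bits. Call day $t$ *light* if $w_t=1$, and *heavy* otherwise. Since $x\le2\ln(1+x)$ on $[0,1]$,

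$$\sum_{s\le t}w_sD\,a_s^{\mathsf T}V_{s-1}^{-1}a_s\le2D\ln\det V_t\le2Dn\ln(1+T/\eta^2)=:M_0=O(n^2\ell^2).\tag{9}$$

A heavy day contributes more than $1/8$ to this sum. We can therefore store all heavy days exactly in $O(n^3\ell^3)$ bits.

We also store $V_t$ and the sum of the light vectors $a_s$. Their entries take $O(\ell)$ bits each, because $w_s\ge\eta^2/(8Dn)$. What is left of $L_t^\rho$ is the sum of $\chi(\rho\,a_s\cdot b)$ over the light days, where $\chi(u)=\ln(1+u)-u$.

Let $\mathcal A$ be the set of possible vectors $\rho a_s$. It has size $e^{O(n\ell)}$. A list $A$ of vectors from $\mathcal A$ is *admissible* under $V$ if each member has load at most $1/4$. Its load is the sum of the loads of its members, and we write $\chi_A(b)=\sum_{a\in A}\chi(a\cdot b)$.

The next lemma combines Maurey's sampling argument [12] with a perceptron correction. Both are standard tools for covering linear function classes [14, 15]. Together they give error of order $1/r$ from $2r$ terms, where sampling alone would give $1/\sqrt r$.

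**Lemma 7.** *Fix $V$, a length $k\le T$, a bound $M>0$ and an integer $r\ge1$. Among the admissible lists of length $k$ and load at most $M$, one can choose $e^{O(rn\ell)}$ representatives so that every such list $A$ has a representative $A'$ with*

$$|\chi_A-\chi_{A'}|\le\frac{4M}r+\frac\epsilon{32T}\qquad\text{on }E=\{b\in\Delta:V(b)\le D\}.$$

**Proof.** For $b\in E$, let $g=V^{1/2}b/\sqrt D$, so that $\|g\|\le1$. For $a$ of load at most $1/4$, let $v=\sqrt D\,V^{-1/2}a$, so that $\|v\|^2$ is its load. In the Hilbert space $\bigoplus_{j\ge2}(\mathbb R^n)^{\otimes j}$, define

$$\Phi(b)=(g^{\otimes j}/j)_{j\ge2},\qquad\Psi(a)=(-(-v)^{\otimes j})_{j\ge2}.$$

Then $\|\Phi(b)\|\le1$, $\|\Psi(a)\|\le2\|v\|^2$, and $\langle\Psi(a),\Phi(b)\rangle=\chi(a\cdot b)$.

The point $H=\sum_{a\in A}\Psi(a)/(2M)$ is thus a convex combination of $0$ and the vectors $\Psi(a)/(2\|v\|^2)$. These come from a fixed set of $e^{O(n\ell)}$ points in the unit ball. The average of $r$ independent draws from this combination has expected squared distance at most $1/r$ from $H$. Let $H'$ be an average that is this close.

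On $E$ we have $|a\cdot b|\le1/2$, so $\chi_A$ is $(T/\eta)$-Lipschitz in the $\ell_1$ norm. Fix an $\ell_1$ net of $E$ with radius $\epsilon\eta/(64T^2)$ and $e^{O(n\ell)}$ points.

While some net point has $|\langle H-H',\Phi(b)\rangle|>1/r$, add $\pm\Phi(b)/r$ to $H'$, with the sign of this inner product. Each step lowers $\|H-H'\|^2$ by more than $1/r^2$, so there are at most $r$ steps.

The final $H'$ takes one of $e^{O(rn\ell)}$ values. Choose one list for each value that occurs. If two lists have the same $H'$, their functions differ by at most $4M/r$ on the net. The Lipschitz bound adds at most $\epsilon/(32T)$ on the rest of $E$. □

**Corollary 1.** *For $n,T\ge2$ and $0<\epsilon<1$, a deterministic algorithm with $O(n^3\epsilon^{-1}\log^5(nT/\epsilon))$ bits earns at least $1-\epsilon$ times as much as UNIVERSAL on every market.*

**Proof.** We use the merging scheme of Bentley and Saxe [1], separately for each $\rho$, with

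$$r=\lceil64(M_0+1)\epsilon^{-1}\log_2T\rceil .$$

A light day creates the one-element list $(\rho a_t)$. Whenever two stored lists have the same length, we concatenate them. Let $M$ be the load of the result under the current $V_t$, rounded up to a positive multiple of $1/T$. We replace the list by its representative from Lemma 7, and store only its length, $V_t$, $M$ and the index of the representative.

The function $\tilde L_t^\rho$ is the sum of the exactly stored terms and the functions $\chi_A$ of the stored lists.

Since $V_t$ only grows, lists remain admissible and their loads do not increase. There are fewer than $T$ merges in an epoch, so the roundings of $M$ add up to at most 1. By (9), for each length, the values $M$ of the merges producing that length sum to at most $M_0+1$. The total error is therefore at most

$$\frac{4(M_0+1)\log_2T}r+\frac\epsilon{32}\le\frac\epsilon8,$$

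which is (6).

At any time there are $O(\ell)$ lists, each taking $O(n^2\ell+rn\ell)=O(n^3\ell^4/\epsilon)$ bits. Theorem 2 completes the proof. □

## 7. Conclusion

For $T\ge Cn^2$, the memory needed to guarantee deterministically a fixed fraction, less than one, of UNIVERSAL's wealth is $n^3$ bits, up to factors polylogarithmic in $n$ and $T$. The same holds for randomized algorithms with failure probability $e^{-n}$. It also holds with failure probability $1/8$ for algorithms which, like the sampler of [9], update their memory deterministically.

Three questions remain. We do not know whether the memory of Corollary 1 can be achieved in polynomial time. With randomized updates and constant failure probability, our bounds leave a gap between $n^2$ and $n^3$. Finally, we have shown that the tradeoff $n^3/R$ is tight up to logarithmic factors for constant $R$, but not when $R$ is a power of $n$.

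## References

[1] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1, 1980.

[2] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

[3] T. M. Cover. Universal portfolios. *Mathematical Finance*, 1, 1991.

[4] T. M. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42, 1996.

[5] M. Goswami, R. Pagh, F. Silvestri and J. Sivertsen. Distance sensitive Bloom filters without false negatives. *SODA*, 2017.

[6] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

[7] R. Jézéquel, D. M. Ostrovskii and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932.

[8] V. Jouanne, M. L. Santoni and M. L. Scullin. Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058.

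[9] A. Kalai and S. Vempala. Efficient algorithms for universal portfolios. *FOCS*, 2000; *Journal of Machine Learning Research*, 3, 2002.

[10] H. Luo, C.-Y. Wei and K. Zheng. Efficient online portfolio with logarithmic regret. *NeurIPS*, 2018.

[11] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673.

[12] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[13] V. Srinivas, D. P. Woodruff, Z. Xu and S. Zhou. Memory bounds for the experts problem. arXiv:2204.09837.

[14] R. C. Williamson, A. J. Smola and B. Schölkopf. Entropy numbers of linear function classes. *COLT*, 2000.

[15] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2, 2002.

[16] J. Zimmert, N. Agarwal and S. Kale. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. arXiv:2202.02765.
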